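\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Am}{\mathbb{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tt}{\mathcal{T}}
\DeclareMathOperator{\SP}{SP}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\holim}{holim}
\DeclareMathOperator*{\hocolim}{hocolim}

\title{A Topological Converse to the Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
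\maketitle

\begin{abstract}
Representer theorems bound from above the number of Dirac masses in the solutions of total variation problems with $m$ measurements. We prove lower bounds which hold for every choice of the measurements. On a domain of dimension $d$, the least possible worst-case number of masses is $\lceil m/(d+1)\rceil$ for nonnegative measures. It lies between $2m/(d+12)$ and $2\lceil m/(d+1)\rceil$ for signed measures, and it is exactly $m$ for complex measures, whatever $d$. The signed case rests on a Borsuk--Ulam theorem for symmetric products.
\end{abstract}
\vspace{0.5cm}

A standard way to recover a sum of point sources from finitely many linear observations is to solve the Basis Pursuit for measures,
\begin{equation}\label{eq:bp}
  \min_{\mu\in\mathcal{M}(\Omega;\Am)} |\mu|(\Omega)\quad\text{s.t.}\quad \Phi\mu:=\int_\Omega\varphi\,d\mu=y. \tag{$\mathcal{P}$}
\end{equation}
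Here $\Omega\subset\RR^d$ is compact, and the amplitudes of $\mu$ lie in $\Am=\RR_+$, $\RR$ or $\CC$. The components of $\varphi=(\varphi_1,\dots,\varphi_m)$ are continuous and linearly independent, over $\RR$ in the first two cases and over $\CC$ in the third.

The representer theorem provides solutions with at most one Dirac mass, or \emph{atom}, per real measurement. A count of degrees of freedom suggests far fewer. A real atom has $d+1$ parameters, so that $m/(d+1)$ atoms might be enough. Duval~\cite[Sec.~4]{Duval} compares the two predictions for the $2f_c+1$ lowest Fourier moments on the circle. For nonnegative measures the count of parameters is right, and $f_c+1$ atoms suffice. For signed measures, unexpectedly, $2f_c$ atoms may be needed.

The purpose of this paper is to decide whether that doubling is an accident of the trigonometric system, which better measurements would avoid. It is not. The invariance of \eqref{eq:bp} under a change of sign or phase forces additional atoms, and we determine how many: exactly for complex measures, and up to a factor $1+O(1/d)$ for signed measures.

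\section{Related works and main theorem}

\subsection{Counting the atoms.}
The upper bound goes back to Zuhovicki\u{\i} and to Fisher and Jerome~\cite{FJ}. It has been extended to general convex regularizers in~\cite{Boyer,BC,Duval}. Its sharpness has mostly been studied for specific measurements: see~\cite{Condat,Duval,DDF} for Fourier moments on the circle, and~\cite{dDK} for polynomial moments of nonnegative measures. The count of parameters becomes a lower bound, for sufficiently smooth $\varphi$, through Sard's theorem~\cite{dDS}.

Lower bounds for \emph{arbitrary} measurements are known in another language. A theorem of Krein, Krasnosel'ski\u{\i} and Milman~\cite{KKM}, itself a consequence of the Borsuk--Ulam theorem, implies that some nonzero signed solution annihilates $m-1$ prescribed functions. On an interval this yields $m$ atoms with alternating signs; compare the zigzag theorem of~\cite{CFPTT}. The real case in dimension one should therefore be regarded as classical. Spaces of functions with a single maximum point are studied in~\cite{GQ}.

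In higher dimension, that argument yields more than $k$ atoms only if there is a $k$-regular map $\RR^d\to\RR^{m-1}$, that is, a continuous map sending any $k$ distinct points to independent vectors. When $d$ and $k$ are powers of two, this requires $m-1>d(k-1)$, by a theorem of Chisholm~\cite{Chisholm}. Hence it cannot give much more than $m/d$ atoms.

\subsection{Main theorem.}
We count as the number of atoms of a measure the cardinality of its support, possibly infinite, and we set
\begin{align*}
  N(\varphi)&:=\sup\{\#\supp\mu \;:\; \mu \text{ solves \eqref{eq:bp} for some } y\},\\
  \nu_{\Am}(m)&:=\min_{\varphi} N(\varphi),
\end{align*}
where the minimum runs over all families of $m$ linearly independent continuous functions.

\begin{theorem}\label{thm:main}
Let $d,m\geq1$ and let $\Omega\subset\RR^d$ be compact with nonempty interior. Then
\begin{gather}
  \nu_{\RR_+}(m)=\Big\lceil \frac{m}{d+1}\Big\rceil,\label{eq:pos}\\
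  \max\Big\{\frac{2m}{d+12},\ 1+\frac{m-1}{d}\Big\}\leq \nu_{\RR}(m)\leq \min\Big\{2\Big\lceil \frac{m}{d+1}\Big\rceil,\ m\Big\},\label{eq:real}\\
  \nu_{\CC}(m)=m.\label{eq:cplx}
\end{gather}
The upper bounds are achieved by $C^\infty$ families for which \eqref{eq:bp} has a unique solution whenever it is feasible.
\end{theorem}

For generic measurements, the lower bounds apply to the \emph{sparsest} solution, and to an open set of data.

\begin{corollary}\label{cor:generic}
Let $\Am=\RR$ or $\CC$, and $r\in\{0,1,\dots,\infty\}$. For every $\varphi$ in a dense open subset of $C^r(\RR^d;\Am^m)$, there is a nonempty open set of data $y$ for which every solution to \eqref{eq:bp} has at least $\nu_\Am(m)$ atoms.
\end{corollary}

The bound $2m/(d+12)$ is the difficult one. We derive it from a statement about the symmetric product $\SP^j(\RR^D):=(\RR^D)^j/\mathfrak{S}_j$, which is the space of multisets of $j$ points.

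\begin{theorem}\label{thm:bu}
Let $D,j\geq 1$. If $n\geq (D+10)j$, then for every continuous map $f:S^n\to\SP^j(\RR^D)$ there is a point $x$ such that $f(x)=f(-x)$.
\end{theorem}

\begin{rem}
The conclusion of Theorem~\ref{thm:bu} fails for $n<Dj$, since the target contains a ball of dimension $Dj$. If the target were a manifold, $n>Dj$ would suffice, by Conner and Floyd~\cite{CF}. For a general polyhedron of that dimension, even a contractible one, the threshold is $2Dj$~\cite{IJ}. The theorem says that the singularities of the symmetric product cost $O(j)$ instead of $Dj$.
\end{rem}

\begin{rem}
In the complex case there are $2m$ real measurements, and the count of parameters predicts $2m/(d+2)$ atoms. By \eqref{eq:cplx}, increasing the dimension of the domain brings no gain at all. For generic measurements, the representer theorem is within a factor two of the truth.
\end{rem}

\begin{rem}
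For $\Am=\RR$ or $\CC$, the number $N(\varphi)$ is unchanged if the constraint is replaced with a penalty $\frac1{2\tau}|\Phi\mu-y|^2$. Indeed, each penalized solution solves an instance of \eqref{eq:bp}. Conversely, a solution $\mu$ to \eqref{eq:bp} with Lagrange multiplier $p$ solves the penalized problem with datum $\Phi\mu+\tau p$.
\end{rem}

\section{Proof of the lower bounds}

In this section we take Theorem~\ref{thm:bu} for granted. It is proved in Section~\ref{sec:bu}, and the upper bounds are proved in Section~\ref{sec:opt}.

\subsection{Reminder on cell-like maps.}\label{sec:cell}
Let $q:T\to B$ be a continuous surjection between finite-dimensional compact metric spaces, all of whose fibers are contractible. We use two classical facts (see~\cite{Lacher}).
\begin{itemize}
\item[(C1)] For every closed $B'\subseteq B$, the map $q$ induces an isomorphism in \v{C}ech cohomology from $(B,B')$ to $(T,q^{-1}B')$. This is the Vietoris--Begle theorem.
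\item[(C2)] The map $q$ is a shape equivalence~\cite{Sher}: for every polyhedron $Y$, it induces a bijection $[B,Y]\to[T,Y]$ between homotopy classes of maps.
\end{itemize}

\subsection{Lifting the solution sets.}
Let $V(y)$ be the optimal value of \eqref{eq:bp}. It is attained when finite, by weak-* compactness. If $\Am=\RR$ or $\CC$, then $V$ is a norm on $\Am^m$, and we let $B:=\{V=1\}$ be its unit sphere. If $\Am=\RR_+$, then $V$ is convex, positively homogeneous, positive away from $0$, and finite on a nonempty open cone. We then let $B$ be a closed $(m-1)$-dimensional topological disc contained in $\{V=1\}$.

Let $U$ be the group of elements of $\Am$ with modulus one, and let $\Lambda$ be the set of probability measures on $\Omega\times U$. It is convex, compact and metrizable for the weak-* topology, and $U$ acts on it through the second factor. For $\lambda\in\Lambda$ and $y\in B$, we set
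\[
  \mu_\lambda:=\int u\,\delta_x\,d\lambda(x,u),\qquad \Ss_y:=\{\lambda\in\Lambda:\Phi\mu_\lambda=y\},\qquad \Ss:=\bigcup_{y\in B}\Ss_y .
\]

\begin{lemma}\label{lem:lift}
The set $\Ss$ is compact, each $\Ss_y$ is nonempty and convex, and $\Ss_{uy}=u\cdot\Ss_y$. If $\lambda\in\Ss_y$, then $\mu=\mu_\lambda$ solves \eqref{eq:bp}, and $\lambda$ is the image of $|\mu|$ under $x\mapsto(x,\frac{d\mu}{d|\mu|}(x))$.
\end{lemma}

\begin{proof}
Lifting a solution by the above formula gives an element of $\Ss_y$, and the rest of the first sentence is immediate. Given $\lambda\in\Ss_y$, let $\lambda_0$ be its first marginal and $\bar u(x)$ the conditional mean of $u$ given $x$. Then $\mu_\lambda=\bar u\lambda_0$, and
\[1=V(y)\leq|\mu_\lambda|(\Omega)=\int|\bar u|\,d\lambda_0\leq1.\]
Hence $\mu_\lambda$ is a solution and $|\bar u|=1$ almost everywhere. The latter means that the conditional laws of $u$ are Dirac masses.
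\end{proof}

\subsection{Complex amplitudes.}
In this subsection $\Omega$ may be any compact metric space. The real case of the next lemma is the argument of~\cite{KKM}.

\begin{lemma}\label{lem:affine}
Let $\Am=\RR$ or $\CC$, and let $F:\Lambda\to\Am^{m-1}$ be continuous and affine. Assume that $F_i(u\cdot\lambda)=u^{n_i}F_i(\lambda)$ for some integers $n_i\geq1$, all equal to $1$ if $\Am=\RR$. Then $F$ vanishes at some point of $\Ss$.
\end{lemma}

\begin{proof}
Suppose not, and let $U$ act on $\Am^{m-1}$ with the weights $n_i$. By separation, the convex set
\[C_y:=\{z: \operatorname{Re}\langle z,F(\lambda)\rangle>0\text{ for all }\lambda\in\Ss_y\}\]
is nonempty. Since $\Ss$ is compact, the condition $z\in C_y$ is open in $y$. A partition of unity therefore gives a continuous selection $z(y)\in C_y$. As $C_{uy}=u\cdot C_y$, averaging over $U$ makes it equivariant, and it does not vanish.

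If $\Am=\RR$, this contradicts the Borsuk--Ulam theorem. If $\Am=\CC$, we obtain a nowhere vanishing section of a sum of $m-1$ line bundles over $B/U=\CC P^{m-1}$. Its Euler number is $\pm\prod_i n_i\neq0$, a contradiction.
\end{proof}

The lower bound in \eqref{eq:cplx} follows from a more precise statement.

\begin{proposition}\label{prop:comb}
If $\Am=\CC$, there is a solution $\mu$ of mass one whose phase $u=d\mu/d|\mu|$ satisfies $\int u^i\,d|\mu|=0$ for $1\leq i\leq m-1$. It has at least $m$ atoms. If it has exactly $m$, then they have equal moduli and equispaced phases.
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:affine} and~\ref{lem:lift} with $F_i(\lambda)=\int u^i\,d\lambda$. Suppose that $\mu$ has $n\leq m$ atoms, with phases $u_1,\dots,u_n$. The polynomial $\prod_l(1-\overline{u_l}\,u)$ has integral zero and constant term $1$. This is impossible if $n<m$. If $n=m$, it gives $|\int u^m d|\mu||=1$, so that all the $u_l^m$ coincide. Discrete Fourier inversion then shows that each $m$-th root of that common value carries the mass $1/m$.
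\end{proof}

\subsection{Real amplitudes.}
Let $\Am=\RR_+$ or $\RR$, and assume that $k:=N(\varphi)$ is finite. By Lemma~\ref{lem:lift}, every $\lambda\in\Ss$ has at most $k$ atoms, and they lie above distinct points of $\Omega$.

Following the relation between barycenter spaces and symmetric joins~\cite{KK}, we encode an atom $a\delta_x$ by the vector $a(1,x)\in\RR^{d+1}$. Let $T\subset\SP^k(\RR^{d+1})$ consist of the multisets $v=[a_i(1,x_i)]_{i=1}^k$ such that
\[
 a_i\in\Am,\qquad x_i\in\Omega,\qquad \sum_i|a_i|=1,\qquad q(v):=\sum_i a_i\varphi(x_i)\in B .
\]
The set $T$ is compact, with dimension at most $(d+1)k-1$. The formula $\lambda(v):=\sum_i|a_i|\delta_{(x_i,\sign a_i)}$ defines a continuous map from $T$ to $\Ss$. In particular,
\begin{equation}\label{eq:disjoint}
  a_i>0>a_l\quad\Longrightarrow\quad x_i\neq x_l.
\end{equation}

\begin{lemma}\label{lem:fibers}
The map $q:T\to B$ is onto, with contractible fibers.
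\end{lemma}

\begin{proof}
Since $\Ss_y$ is convex, the union $E$ of the supports of its elements has at most $k$ points. An element of $q^{-1}(y)$ is described by listing, for each $\xi\in E$, the moduli $b_{\xi,1}\geq \dots\geq b_{\xi,k}\geq0$ of the coefficients placed at $\xi$, padded with zeros. There are two constraints: at most $k$ of all these numbers are nonzero, and $\sum_{\xi,l}b_{\xi,l}\delta_\xi\in\Ss_y$. Both are preserved when each list moves linearly to $(\sum_lb_{\xi,l},0,\dots,0)$. Thus the fiber deformation retracts onto a copy of $\Ss_y$.
\end{proof}

If $\Am=\RR_+$, then (C1) gives $\check H^{m-1}(T,q^{-1}\partial B)\neq0$. Hence $m-1\leq\dim T\leq(d+1)k-1$, which is the lower bound in \eqref{eq:pos}.

From now on $\Am=\RR$. The involution $v\mapsto-v$ acts freely on $T$, and $q$ is odd.

\begin{lemma}\label{lem:transfer}
Let $\tilde Y\to Y$ be a double covering of a polyhedron. If there is an equivariant map $T\to\tilde Y$, then there is an equivariant map $S^{m-1}\to\tilde Y$.
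\end{lemma}

\begin{proof}
The map $T/\pm\to B/\pm$ has the same fibers as $q$. By (C2), the induced map $T/\pm\to Y$ factors up to homotopy through some $h:B/\pm\to Y$. The double coverings $h^*\tilde Y$ and $B$ of $B/\pm$ become isomorphic over $T/\pm$. By (C1), in degree one and modulo $2$, they are isomorphic. Hence $h$ lifts to an equivariant map on $B$.
\end{proof}

\subsection{Conclusion of the proof of the lower bounds.}
\emph{The bound $k\geq2m/(d+12)$.} If $k=1$, then $\sum_ia_i$ is an odd map from $T$ to $S^0$, so that $m=1$ and the bound holds. Otherwise, let $j:=\lfloor k/2\rfloor\geq1$.

Given $v\in T$, let $t$ be the positive part of the $(j+1)$-th largest of $a_1,\dots,a_k$. At most $j$ of the vectors $w_i:=(a_i-t)_+(1,x_i)$ are nonzero. Delete $k-j$ zero vectors, and append the coordinate $\sum_ia_i$ to each remaining one. This defines a continuous map $f:T\to\SP^j(\RR^{d+2})$.

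Suppose that $f(v)=f(-v)$. Then $\sum_ia_i=0$, so that both signs occur among the $a_i$. By \eqref{eq:disjoint}, all the $w_i$ vanish, both for $v$ and for $-v$. This requires at least $j+1$ positive and $j+1$ negative coefficients, which is impossible since $2j+2>k$.

Thus $v\mapsto(f(v),f(-v))$ is an equivariant map to the space of ordered pairs of distinct multisets. The quotient of that space by the exchange is semialgebraic, hence a polyhedron. Lemma~\ref{lem:transfer} provides a map $S^{m-1}\to\SP^j(\RR^{d+2})$ which separates all antipodal pairs. Theorem~\ref{thm:bu} then gives $m\leq(d+12)j\leq(d+12)k/2$.

\medskip
\emph{The bound $k\geq1+(m-1)/d$.} We use the lexicographic stratification of Fox and Neuwirth~\cite{FN}. For $\lambda\in\Ss$ and $1\leq i\leq d$, let $n_i(\lambda)$ be the number of distinct projections of $\supp\mu_\lambda$ onto the first $i$ coordinates. For $0\leq c\leq d(k-1)$, let $M_c\subseteq\Ss$ be the set where $\sum_i(n_i-1)=c$. Split it into $M_c^+$ and $M_c^-$ according to the sign of the lexicographically first atom.

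Each $n_i$ is lower semicontinuous, hence locally constant on $M_c$. Along a convergent sequence in $M_c$, the constancy of $n_d$ shows that the atoms converge one to one, with their signs. The constancy of the other $n_i$ shows that their lexicographic order is eventually that of the limit. So $M_c^+$ and $M_c^-$ are relatively closed in $M_c$.

For an invariant metric on $\Ss$, the function $\operatorname{dist}(\cdot,M_c^-)-\operatorname{dist}(\cdot,M_c^+)$ is continuous, odd, and nonzero on $M_c$ (we take it to be zero if $M_c$ is empty). Together, these functions give an odd map $T\to\Ss\to S^{d(k-1)}$. By Lemma~\ref{lem:transfer} and the Borsuk--Ulam theorem, $m-1\leq d(k-1)$. \qed

\subsection{Proof of Corollary~\ref{cor:generic}.}
Let $\nu:=\nu_\Am(m)$, which is at most $m$ by Theorem~\ref{thm:main}. Let $G$ be the set of pairs $(\varphi,y)$ such that $\varphi$ is linearly independent on $\Omega$ and every solution has at least $\nu$ atoms. It suffices to show that $G$ is open and that its projection onto the first factor is dense.

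Near an independent family, the optimal value is continuous in $(\varphi,y)$: small errors in the constraint can be corrected on $m$ fixed points where the values of $\varphi$ form a basis. Hence, along a convergent sequence of pairs, solutions are bounded and their weak-* limit points are solutions. A bounded limit of measures with fewer than $\nu$ atoms has fewer than $\nu$ atoms. So $G$ is open.

Independent families are dense; let $\varphi$ be one. Some solution has $\nu$ points $x_1,\dots,x_\nu$ in its support. A supporting functional of the norm $V$ at the corresponding datum gives $\eta\in\operatorname{Span}(\varphi_l)$ with $|\eta|\leq1$ on $\Omega$ and $|\eta(x_i)|=1$. After a change of basis, $\varphi_1=\eta$. Multiply $\varphi_1$ by $\exp(-\epsilon\prod_i|x-x_i|^2)$, and add small polynomials to $\varphi_2,\dots,\varphi_m$ so that the vectors $\varphi(x_i)$ become independent.

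For the new family, let $\mu=\sum_i\overline{\eta(x_i)}\delta_{x_i}$ and $y=\Phi\mu$. The first constraint reads $\int\varphi_1d\mu'=\nu$. It forces $|\mu'|(\Omega)\geq\nu$, with equality only if $\mu'$ is carried by the $x_i$. By independence, $\mu$ is the unique solution, and $(\varphi,y)\in G$. \qed

\section{Antipodal coincidences in symmetric products}\label{sec:bu}

We now prove Theorem~\ref{thm:bu}. Let $e:=\lceil D/2\rceil$, so that $\RR^D\subseteq\CC^e$. Let $\tilde Z$ be the space of ordered pairs of distinct elements of $\SP^j(\CC^e)$, and let $Z$ be its quotient by the exchange. We denote by $L$ the complex line bundle attached to a double covering.

The plan is to bound the order of $1-L$ in the $K$-theory of $Z$. Such a use of $K$-theory in Borsuk--Ulam problems is classical (see for instance~\cite{Stolz}). The difficulty here is that the permutation groups do not act freely, so that equivariant classes need not descend to $Z$. We build compatible classes for each pattern of coinciding points. We then control the obstructions to gluing them by a Galois symmetry, an idea which comes from Sullivan's work on the Adams conjecture~\cite{Sullivan}.

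\subsection{Reminder on $K$-theory.}
We write $K(X)$ and $K(X,X')$ for the \emph{$2$-adically completed} complex $K$-theory spectra of a space and of a pair, and $K^0=\pi_0K$. Homotopy fixed points under a group $A$ are denoted by $(\cdot)^{hA}$, and $\beta$ is the Bott element. A \emph{$2$-element} of a group is one whose order is a power of two, and $C_2$ is the group of order two.

\begin{itemize}
\item[(K1)] The class $1-L$ has order $2^{\lfloor n/2\rfloor}$ in $K^0(\RR P^n)$~\cite{Adams}.

\item[(K2)] Let $A$ be a finite group, with representation ring $R(A)$. Then $K^1(BA)=0$, and $K^0(BA)$ is the quotient of $R(A)\otimes\ZZ_2$ by the characters which vanish at all $2$-elements~\cite{Atiyah}. Transfer corresponds to induction. If $W$ is a complex representation of $A$, then $\pi_*K(W,W\setminus0)^{hA}$ is free over $K^0(BA)[\beta^{\pm1}]$ on the Thom class $t_W$, which is the class of the Koszul complex. For a subrepresentation $W'$, the restriction of $t_W$ is $t_{W'}$ times the class with character $\det(1-g\,|\,W/W')$.

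\item[(K3)] For a smooth complex algebraic variety $X$, the $K(1)$-localization at the prime $2$ of its algebraic $K$-theory is naturally and multiplicatively equivalent to $K(X(\CC))$~\cite{Thomason,Suslin}. Consequently, if $X$ is defined over $\QQ$, each field automorphism $\sigma$ of $\CC$ acts on $K(X(\CC))$, naturally with respect to morphisms defined over $\QQ$. If $\sigma(\zeta)=\zeta^3$ for all roots of unity of $2$-power order, then $\sigma$ sends $\beta$ to $3\beta$.
\end{itemize}

\subsection{A decomposition of $Z$.}
Let $\Cc$ be the following category. An object is a finite set $P=P_+\sqcup P_-$ with positive integer weights, each of the two parts having total weight $j$. A morphism $P\to P'$ is a map which pushes the weights of $P$ forward to those of $P'$, and which either preserves all signs (it is then \emph{even}) or reverses all of them (it is then \emph{odd}). Morphisms are surjective, and the bijective ones are invertible. The object $P_*$ with two elements has $\Aut(P_*)=C_2$.

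Let $W_P:=(\CC^e)^P$. A point of $W_P$ defines two multisets of $j$ points, one for each sign, with the weights as multiplicities. Let $X_P\subset W_P$ be the open set where they differ. A morphism $P\to P'$ induces a linear injection $W_{P'}\to W_P$ which maps $X_{P'}$ into $X_P$. These injections are compatible with the natural maps $X_P\to Z$.

\begin{lemma}\label{lem:hocolim}
The map $\hocolim_P X_P\to Z$ is a weak equivalence. So is the map $B\Aut(P_*)\to B\Cc\simeq\hocolim_PW_P$. The resulting map $Z\to BC_2$ classifies the covering $\tilde Z\to Z$.
\end{lemma}

\begin{proof}
Let $I$ be the object whose weights are all $1$, and let $\Gamma:=\Aut(I)=\mathfrak S_j\wr C_2$. Then $Z=X_I/\Gamma$. The functor $P\mapsto\Hom(I,P)$ identifies $\Cc$ with a full subcategory of the transitive $\Gamma$-sets, and $X_P$ is the space of $\Gamma$-maps from $\Hom(I,P)$ to $X_I$.

No odd element fixes a point of $X_I$. Hence the stabilizer of a point consists of the even permutations which preserve its coordinates, and every orbit has the form $\Hom(I,P')$. Being a smooth $\Gamma$-manifold, $X_I$ is a $\Gamma$-CW complex~\cite{Illman}. By induction over the skeleta, it suffices to prove the first claim with $X_I$ replaced by one such orbit. The diagram is then the representable functor $\Hom(\cdot,P')$, whose homotopy colimit is contractible.

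Collapsing $P_+$ and $P_-$ to points is left adjoint to the inclusion of the full subcategory on $P_*$. This gives the second claim. Finally, the pullback of $\tilde Z$ to the homotopy colimit is the covering defined by the parity of morphisms.
\end{proof}

A partition $\rho$ of $P$ is \emph{balanced} if, in each block, the two signs have the same total weight. Let $W_\rho\subset W_P$ be the subspace of functions which are constant on each block. If $\rho$ is balanced, then $W_\rho\cap X_P=\emptyset$.

Given $\alpha:P\to P'$, let $\alpha_*\rho$ be the finest partition of $P'$ such that the image of each block of $\rho$ lies in a block. It is balanced if $\rho$ is, and $W_{P'}\cap W_\rho=W_{\alpha_*\rho}$. Therefore
\[
  \Tt(P):=\bigoplus_{\rho\text{ balanced}}K(W_P,W_P\setminus W_\rho)
\]
is a functor from $\Cc$ to spectra: $\alpha$ sends the summand $\rho$ to the summand $\alpha_*\rho$ by restriction. The natural map $\Tt(P)\to K(W_P)$ factors through $K(W_P,X_P)$. By Lemma~\ref{lem:hocolim}, it follows that the composition
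\begin{equation}\label{eq:zero}
  \pi_0\holim_\Cc\Tt\longrightarrow K^0(BC_2)\longrightarrow K^0(Z)
\end{equation}
is zero. Its first arrow is computed by restricting to the object $P_*$.

\subsection{The spectral sequence and its Galois symmetry.}
The homotopy limit is the totalization of the cosimplicial spectrum whose $s$-th term is the homotopy limit of $\Tt(P_s)$ over the groupoid of chains $P_0\to\dots\to P_s$ (see~\cite{Slominska,DL} for such decompositions by chains). After normalization, its Bousfield--Kan spectral sequence reads
\begin{equation}\label{eq:ss}
  E_1^{s,t}=\prod_{c=[P_0\to\dots\to P_s]}\pi_t\,\Tt(P_s)^{h\Aut(c)}\ \Longrightarrow\ \pi_{t-s}\holim_\Cc\Tt .
\end{equation}
Here $c$ runs over the isomorphism classes of chains of non-invertible morphisms, and $d_r$ maps $E_r^{s,t}$ to $E_r^{s+r,t+r-1}$.

Each factor splits according to the orbits of the balanced partitions $\rho$ of $P_s$. The summand of $\rho$ is described by (K2), with $W=W_{P_s}/W_\rho$ and with $A=\Aut(c,\rho)$ the stabilizer of $\rho$. Since $2\leq\#P\leq2j$ for every object, we obtain
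\begin{equation}\label{eq:vanish}
  E_1^{s,t}=0\quad\text{if $t$ is odd or $s>2j-2$.}
\end{equation}

\begin{lemma}\label{lem:rational}
Every $2$-element $g$ of $A=\Aut(c,\rho)$ is conjugate in $A$ to $g^\ell$, for each odd $\ell$. In particular, the characters of $A$ take integer values at $2$-elements.
\end{lemma}

\begin{proof}
Extend the chain by the map from $P_s$ to the set $P_{s+1}$ of blocks of $\rho$. Choose a representative of each $g$-orbit in $P_{s+1},P_s,\dots,P_0$, in that order, so that representatives are mapped to representatives. For each representative $x$, set $h(g^ix):=g^{\ell i}x$.

The size of each orbit is a power of two, so that $h$ is a bijection of each set. It commutes with the maps of the chain and preserves the weights. It preserves the signs because $\ell i\equiv i \pmod 2$. Thus $h\in A$, and $hg=g^\ell h$.
\end{proof}

\begin{lemma}\label{lem:galois}
Let $\kappa:=\prod_{i=1}^{j-1}(3^i-1)$. For every $\theta\in E_2^{0,0}$, the class $\kappa\theta$ comes from $\pi_0\holim_\Cc\Tt$.
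\end{lemma}

\begin{proof}
The varieties $W_P$ and $W_P\setminus W_\rho$, and all the maps between them, are defined over $\QQ$. Fix $\sigma$ as in (K3). It acts on the functor $\Tt$, hence on the spectral sequence \eqref{eq:ss}.

By (K2), a summand of $E_1^{s,2i}$ is spanned over $\ZZ_2$ by the classes $\beta^i[M]\,t_W$, where $M$ is a complex representation of $A$. The Koszul complex is defined over $\QQ$ together with its $A$-action, so that $\sigma$ fixes $t_W$. It sends $M$ to the conjugate representation, whose character at a $2$-element $g$ is
\[\sigma(\chi_M(g))=\chi_M(g^3)=\chi_M(g),\]
by Lemma~\ref{lem:rational}. Hence $\sigma$ fixes the class $[M]\in K^0(BA)$. It therefore acts on $E_1^{s,2i}$, and on every later page, as multiplication by $3^i$.

As $\sigma$ commutes with the differentials, $(3^i-1)\,d_{2i+1}$ vanishes on $E_{2i+1}^{0,0}$. By \eqref{eq:vanish},,the only differentials which can be nonzero there are the $d_{2i+1}$ with $1\leq i\leq j-1$. Multiplying $\theta$ successively by the factors $3^i-1$ gives a permanent cycle. It is realized in the homotopy limit because the filtration is finite.
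\end{proof}

The point of Lemma~\ref{lem:galois} is that $\kappa$ does not depend on $e$. Writing $v_2$ for the $2$-adic valuation, we have $v_2(3^i-1)=1$ for $i$ odd and $v_2(3^i-1)=2+v_2(i)$ for $i$ even. Hence
\begin{equation}\label{eq:kappa}
  v_2(\kappa)=(j-1)+\Big\lfloor\frac{j-1}{2}\Big\rfloor+v_2\big((j-1)!\big)\leq\frac52(j-1).
\end{equation}

\subsection{An explicit cocycle.}
Let a finite group $A$ act on an object $P$. By (K2), a class $\theta\in\pi_0\Tt(P)^{hA}$ is determined by numbers $\theta(g,\rho)$, where $g$ is a $2$-element of $A$ and $\rho$ is a balanced partition fixed by $g$. Namely, $\theta(g,\rho)$ is the character at $g$ of the coefficient of the Thom class in the summand $\rho$. For an $A$-equivariant morphism $\alpha:P\to P'$, the restriction and induction formulas of (K2) give
\begin{equation}\label{eq:push}
  (\alpha_*\theta)(g,\rho')=\sum_{\substack{g\rho=\rho\\ \alpha_*\rho=\rho'}}\theta(g,\rho)\,\det\big(1-g\,\big|\,W_P/(W_\rho+W_{P'})\big).
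\end{equation}

If $g\in\Aut(P)$ is odd, the partition $\rho_g$ of $P$ into $g$-orbits is balanced, and $W_{\rho_g}$ is the fixed space $W_P^g$. Let $M:=ej+2j-1$, and define
\begin{equation}\label{eq:theta}
  \theta_P(g,\rho):=\begin{cases}
   2^M\big/\det(1-g\,|\,W_P/W_P^g)&\text{if $g$ is odd and $\rho=\rho_g$,}\\
   0&\text{otherwise.}
  \end{cases}
\end{equation}

\begin{lemma}\label{lem:cocycle}
Formula \eqref{eq:theta} defines classes $\theta_P\in\pi_0\Tt(P)^{h\Aut(P)}$, and the family $\theta=(\theta_P)_P$ belongs to $E_2^{0,0}$. The image of $\theta_{P_*}$ in $K^0(BC_2)$ is $2^{M-1}(1-L)$.
\end{lemma}

\begin{proof}
Let $g$ be an odd $2$-element, with orbits of sizes $l_1,l_2,\dots$ on $P$. The determinant in \eqref{eq:theta} equals $(\prod_il_i)^e$. The $l_i$ are powers of two, so that $\log_2l_i\leq l_i/2$, and their sum is at most $2j$. Hence the determinant divides $2^{ej}$, and all the values in \eqref{eq:theta} are integer multiples of $2^{2j-1}$.

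Let $A$ be the stabilizer of $\rho$ in $\Aut(P)$. Its order divides $2(j!)^2$, so that $v_2(\#A)\leq2j-1$. Extend $\theta_P(\cdot,\rho)$ by zero to a class function on $A$. By Lemma~\ref{lem:rational}, its inner product with each irreducible character is a rational number with odd denominator. It thus belongs to $R(A)\otimes\ZZ_2$, and $\theta_P$ exists.

The component of $d_1\theta$ at a morphism $\alpha:P\to P'$ is, up to sign, $\alpha_*\theta_P-\theta_{P'}$, both classes being pulled back to $\Aut(\alpha)$. Both terms vanish at even elements $g$. For odd $g$, the only partition which can contribute to \eqref{eq:push} is $\rho_g$, and $\alpha_*\rho_g$ is the partition of $P'$ into $g$-orbits. The exact sequence
\[
 0\to W_{P'}/W_{P'}^g\to W_P/W_P^g\to W_P/(W_P^g+W_{P'})\to0
\]
shows that this contribution is $2^M/\det(1-g\,|\,W_{P'}/W_{P'}^g)$. Hence $d_1\theta=0$.

Finally, $P_*$ has a single balanced partition. Forgetting supports multiplies the character by the determinant in \eqref{eq:theta}. The result is $0$ at the identity and $2^M$ at the exchange, which is the character of $2^{M-1}(1-L)$.
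\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:bu}.}
By Lemmas~\ref{lem:galois} and~\ref{lem:cocycle}, and since the composition \eqref{eq:zero} is zero,
\[
  \kappa\,2^{M-1}(1-L)=0\quad\text{in }K^0(Z).
\]
Suppose that $f:S^n\to\SP^j(\RR^D)$ satisfies $f(x)\neq f(-x)$ for all $x$. Then $x\mapsto(f(x),f(-x))$ is an equivariant map to $\tilde Z$, and the same relation holds in $K^0(\RR P^n)$. From (K1) and \eqref{eq:kappa},
\[
  \Big\lfloor \frac n2\Big\rfloor\leq M-1+v_2(\kappa)\leq ej+\frac92(j-1).
\]
Therefore $n<(2e+9)j\leq(D+10)j$. \qed

\section{Are the bounds optimal?}\label{sec:opt}

\subsection{Measurements with few atoms.}
We prove the upper bounds of Theorem~\ref{thm:main}. Let $\chi(x):=\exp(-1/(1-|x|^2))$ on the open unit ball, and $\chi:=0$ outside. A \emph{block of size} $r\leq d+1$ is the family
\[\chi,\ x_1\chi,\ \dots,\ x_{r-1}\chi.\]
We place translated and rescaled blocks on disjoint balls of $\Omega$. Solutions have no mass outside these balls, and \eqref{eq:bp} splits into one problem per block.

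Let $\mu\neq0$ be a nonnegative measure on the open unit ball, with moments $(y_0,\dots,y_{r-1})$. Set $z:=(y_1,\dots,y_{r-1},0,\dots,0)/y_0$. The function $1/\chi$ is strictly convex and increases with $|x|$. Jensen's inequality for the probability measure $\chi\mu/y_0$ therefore shows that the mass of $\mu$ is at least $y_0/\chi(z)$, with equality exactly for $\mu=(y_0/\chi(z))\delta_z$.

For $\Am=\RR_+$, the solution is thus unique, with at most one atom per block. Using $\lceil m/(d+1)\rceil$ blocks completes the proof of \eqref{eq:pos}.

For $\Am=\RR$, the same argument applies to the positive and to the negative part of a solution. In each block, each part has at most one atom, and that atom lies in $\RR^{r-1}\times\{0\}$. The average of two solutions is a solution and involves no cancellation. Hence both are carried by one set of at most two points of $\RR^{r-1}\times\{0\}$. The values of the block at such points are independent, so that the two solutions coincide. This gives the bound $2\lceil m/(d+1)\rceil$.

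For $\Am=\RR$ or $\CC$, we may also use $m$ blocks of size one. The unique solution is then carried by the $m$ centers. This completes the proof of \eqref{eq:real} and \eqref{eq:cplx}. \qed

\subsection{The Dirac comb.}
Consider any $2f_c+1$ independent real measurements on the circle, with $f_c\geq1$. By Lemma~\ref{lem:affine}, some nonzero solution annihilates the trigonometric polynomials of degree less than $f_c$. It has at least $2f_c$ atoms.

For the Fourier moments, every datum has a solution with at most $2f_c$ atoms~\cite{Condat}, and the comb of~\cite[Sec.~4]{Duval} attains that number. So no system of that size keeps all its solutions sparser than the comb. Proposition~\ref{prop:comb} shows that, for complex amplitudes, the comb has an analogue in every dimension, in which the phases are equispaced instead of the positions.

\subsection{The role of genericity.}
Corollary~\ref{cor:generic} does not extend to every $\varphi$. On the line, consider the pair of functions $w(t)(\cos t,\sin t)$, where $0\leq w\leq1$ has compact support and equals $1$ on $[0,\pi]$. Every datum then has a signed solution with at most one atom. With $m/2$ disjoint copies, every datum has a solution with at most $m/2$ atoms, whereas $\nu_\RR(m)=m$. In that example the solutions with $m$ atoms are not unique: they mix $\delta_0$ and $-\delta_\pi$, which have the same measurements.

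\section{Conclusion}
Among nonnegative, signed and complex measures, the count of degrees of freedom gives the best possible worst-case sparsity only for the first. Allowing signs doubles it, up to rounding in dimension one and up to a factor $1+O(1/d)$ for large $m$ in general. Allowing phases forces one atom per complex measurement in every dimension.

We have not determined the exact value of $\nu_\RR(m)$ for $d\geq2$, and the constant $12$ in \eqref{eq:real} has not been optimized. In the plane, Theorem~\ref{thm:main} places $\nu_\RR(m)/m$ asymptotically between $1/2$ and $2/3$.

\end{document}
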